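# ONE INEQUALITY FOR INTERMITTENT ERROR RECYCLING: A SHORT PROOF WITH THE UNCOMPRESSED CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Intermittent Error Recycling (IER) is a compressed variant of distributed SGD in which workers store their compression errors and transmit them exactly once every $K$ rounds. Its main theorem states that compression affects only the lower-order terms of the nonconvex rate. The established route to such results uses a perturbed descent lemma, two stepsize restrictions, and a tuning lemma proved by cases. We give a half-page proof that needs none of these. Measuring the whole run in one root-mean-square norm, we show that IER satisfies the ordinary SGD inequality with one extra term, for every stepsize. A single substitution then gives the full theorem with explicit constants. The leading term equals that of the classical uncompressed bound, including its numerical constant.

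## 1 INTRODUCTION

Unbiased compression saves bandwidth in distributed SGD by adding noise, and this noise normally enters the leading term of the rate. Anonymous (2027) introduced IER to avoid that loss. Their Theorem 4.1 gives a four-term bound in which the compressor appears only at orders $T^{-1}$ and $T^{-2/3}$.

**The Squared-Error Problem.** Methods with an error buffer are analyzed along a virtual sequence, where the descent inequality contains an inner product between the gradient and a perturbation. It is customary to split this product into two squares. The split uses up part of the descent and introduces a higher power of the stepsize, and the rest of the argument deals with the consequences. This leads us to ask:

*Can IER be analyzed with the same inequality as uncompressed SGD?*

We show that it can. We keep the product, sum over the run, and apply Cauchy–Schwarz. Compression then appears as an additional variance that carries the gradient norm as a factor. Since the gradient norm is the quantity being bounded, the rate can be verified by substitution. The complete proof is in Appendix A. It uses only the quadratic upper bound for smooth functions, orthogonality of centered noise, and Cauchy–Schwarz.

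### 1.1 Related Work

**Error feedback and virtual iterates.** Our virtual sequence is the standard one from perturbed iterate analysis (Mania et al., 2017) and error feedback (Stich et al., 2018; Karimireddy et al., 2019). The closest analysis is the framework of Stich & Karimireddy (2020), completed by a stepsize-tuning lemma such as that of Stich (2020). It gives the shortest earlier route to the IER theorem that we know, and we outline it in Section 3.

**Periodic corrections.** CSER resets accumulated errors periodically, and its analysis assumes bounded gradients (Xie et al., 2020). Koloskova et al. (2023) use virtual iterates to study noise that is injected and later cancelled. Iosub & Levy (2026) use periodic full-precision anchors in a different algorithm for convex problems.

**Unsquared errors.** Keeping an error term linear is an old idea. Bertsekas & Tsitsiklis (2000) prove asymptotic convergence when the gradient error is at most the stepsize times an affine function of the gradient norm. Our buffer estimate yields a root-mean-square version of their condition. Schmidt et al. (2011) also retain an unsquared error and solve the resulting implicit inequality. Bounding whole sequences in norm is familiar from small-gain arguments (Nedić et al., 2017). Richtárik et al. (2021), among others, use the reciprocal of a sum as a stepsize in place of a minimum.

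**Positioning of our contribution.** The algorithm and its rate are due to Anonymous (2027), and the virtual sequence and variance calculation are standard. Our contribution is the shorter passage from these ingredients to the rate, together with the constants it produces. The appendices of Anonymous (2027) were not available to us, so our step-by-step comparison is with the error-feedback framework.

## 2 Background

### 2.1 Problem Setup

A server and $M$ workers minimize $f=\frac1M\sum_{i=1}^M f_i$ over $\mathbb R^d$, starting from a fixed point $x_1$. Let $\Delta_1=f(x_1)-\inf f<\infty$. In round $t$, worker $i$ computes $v_{t,i}=\nabla f_i(x_t,z_{t,i})$ from a sample independent of the past and of the other workers' samples. The hypotheses are those of the original theorem.

**Assumption 2.1** (Smoothness). Every $\nabla f_i$ is $L$-Lipschitz. We use only the consequence that $\nabla f$ is $L$-Lipschitz.

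**Assumption 2.2** (Noise and Heterogeneity). For all $x$ and $i$, we have $\mathbb E\nabla f_i(x,z)=\nabla f_i(x)$, and

$$\mathbb E\|\nabla f_i(x,z)-\nabla f_i(x)\|^2\le\sigma^2,\qquad \frac1M\sum_{j=1}^M\|\nabla f_j(x)-\nabla f(x)\|^2\le\xi^2 .$$

For a sequence of random vectors $u_1,\dots,u_T$, define the norm

$$\|u_t\|_{\rm rms}=\Big(\frac1T\sum_{t=1}^T\mathbb E\|u_t\|^2\Big)^{1/2}.$$

We write $G=\|\nabla f(x_t)\|_{\rm rms}$, so the goal is to bound $G^2$. We assume $\Delta_1>0$, since otherwise $x_1$ is a minimizer and stepsize zero gives $G=0$.

### 2.2 Unbiased Compression and Error Recycling

**Definition 2.3** (Unbiased Compressor). A random map $\mathcal C$ is unbiased with parameter $\omega\geq 0$ if $\mathbb E\,\mathcal C(x)=x$ and $\mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2$ for every $x$.

Each call to $\mathcal C$ uses fresh, independent randomness. This usual convention is implicit in the original statement, which fails without it (Appendix C).

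**Algorithm 1** (IER; Anonymous, 2027). Start with $E_{0,i}=0$. In round $t$, worker $i$ forms $g_{t,i}=\mathcal C(v_{t,i})$ and $\varepsilon_{t,i}=v_{t,i}-g_{t,i}$. Its message and end-of-round buffer are

$$(h_{t,i},\,E_{t,i})=\begin{cases}(g_{t,i},\;E_{t-1,i}+\varepsilon_{t,i}) & \text{if } t\bmod K\ne0,\\[2pt] (g_{t,i}+E_{t-1,i}+\varepsilon_{t,i},\;0) & \text{if } t\bmod K=0.\end{cases}$$

The server sets $x_{t+1}=x_t-\eta h_t$. Here and below, omitting the worker index denotes the average over workers.

We abbreviate

$$\rho=\sqrt{\frac{\omega(K-1)}{M}},\qquad s=\sqrt{\sigma^2+\xi^2}.$$

## 3 Baseline Analyses and the Cost of Squaring

This section serves only as a comparison, and our proof does not use it.

### 3.1 Distributed SGD

Without compression, the argument of Ghadimi & Lan (2013) gives

$$G^2\le\frac{\Delta_1}{\eta T}+\frac{L\eta}{2}\Big(G^2+\frac{\sigma^2}{M}\Big).\tag{1}$$

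Balancing the two terms that do not involve $G$ yields the leading term $\sigma\sqrt{2\Delta_1L}/\sqrt{MT}$.

### 3.2 The Error-Feedback Route

The perturbed descent lemma of Stich & Karimireddy (2020, Lemma 9) splits the cross term into squares and requires $\eta\le1/(2L)$. Combined with the variance of the IER buffer, it gives

$$G^2\le\frac{4\Delta_1}{\eta T}+\frac{2L\eta\sigma^2}{M}+2L^2\eta^2\rho^2(G^2+s^2).\tag{2}$$

A second restriction, $\eta\le1/(2L\rho)$, allows the last $G^2$ to be absorbed. A tuning lemma then balances three powers of $\eta$ under both restrictions, by taking the minimum of four candidate stepsizes and considering which one is active.

This route also loses a constant. The first two terms of (2) already sum to at least four times the leading term obtained from (1). A weighted split can reduce the loss, but adds another parameter to tune.

## 4 A Direct Analysis of Intermittent Error Recycling

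### 4.1 Key Idea: Keep the Gradient as a Factor

If the cross term is left as a product, then for **every** $\eta>0$ we obtain

$$G^2\le\underbrace{\frac{\Delta_1}{\eta T}+\frac{L\eta}{2}\Big(G^2+\frac{\sigma^2}{M}\Big)}_{\text{uncompressed SGD}}+\underbrace{L\eta\rho\,G\,(G+s)}_{\text{compression}}.\tag{3}$$

This inequality explains why IER works. Sampling and compression enter with the same power of $\eta$, but the compression term has a factor $G$. It therefore becomes negligible relative to the sampling term as the method converges.

The same inequality removes the need for a tuning lemma. After division by $G^2$, its right-hand side is strictly decreasing in $G$. To prove $G^2\le R$, it suffices to check that this quotient is at most $1$ when $G^2=R$.

### 4.2 Convergence Guarantees

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, let $\mathcal C$ be unbiased with parameter $\omega$, and let $M,K,T\ge1$. Define $R=a+b+c$, where*

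$$a=\frac{2(1+2\rho)\Delta_1L}{T},\qquad b=\Big(\frac{4\rho s\Delta_1L}{T}\Big)^{2/3},\qquad c=\frac{\sigma\sqrt{2\Delta_1L}}{\sqrt{MT}}.$$

*Then Algorithm 1 with $\eta=2\Delta_1/(RT)$ satisfies $G^2\le R$. In particular, since $s\le\sigma+\xi$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{2\Delta_1L}{T}+\frac{4\Delta_1L\sqrt{\omega}\sqrt{K-1}}{\sqrt M\,T}+\frac{\big(4(\sigma+\xi)\sqrt\omega L\Delta_1\big)^{2/3}(K-1)^{1/3}}{M^{1/3}T^{2/3}}+\frac{\sigma\sqrt{2\Delta_1L}}{\sqrt{MT}}.$$

This is Theorem 4.1 of Anonymous (2027), term by term, with explicit constants in place of $\mathcal O(\cdot)$. It needs no bound on the gradients and no relation between $T$ and $K$. The last term has coefficient one, so compression does not cost even a constant factor in the leading term of the classical bound. Appendix A contains the proof.

### 4.3 Extension to SGD-momentum

Algorithm 2 of Anonymous (2027) replaces $v_{t,i}$ in Algorithm 1 by $m_{t,i}=\beta v_{t,i}+(1-\beta)m_{t-1,i}$, where $m_{0,i}=0$ and $\beta\in(0,1)$. In our analysis, momentum acts as a second buffer, and the triangle inequality combines the two.

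**Corollary 4.2.** *Let $\mu=(1-\beta)/\beta$. Theorem 4.1 holds for the momentum method, in the form $G^2\le R$, with $c$ unchanged and*

$$a=\frac{2(1+2\rho+2\mu)\Delta_1L}{T},\qquad b=\Big(\frac{4(\rho s+\mu\sigma/\sqrt M)\Delta_1L}{T}\Big)^{2/3}.$$

Appendix B contains the proof.

## 5 Communication Complexity

Inequality (3) also gives an explicit form of Corollary 5.1 of Anonymous (2027). Let a compressed message cost $B'$ and an exact message cost $B_{\max}$. Let the per-round budget $B$ satisfy $B'<B\le B_{\max}$.

**Corollary 5.1.** *Under the hypotheses of Theorem 4.1, fix $\epsilon>0$ and set*

$$K=\Big\lceil\frac{B_{\max}-B'}{B-B'}\Big\rceil,\qquad \Lambda=1+2\rho+\frac{2\rho s}{\sqrt\epsilon}+\frac{\sigma^2}{M\epsilon},\qquad \eta=\frac1{L\Lambda}.$$

*For every $T\ge2\Delta_1L\Lambda/\epsilon$, Algorithm 1 achieves $G^2\le\epsilon$ at a cost of at most $TB$ per worker.*

*Proof.* If $G^2>\epsilon$, then (3) gives $G^2\le\Delta_1L\Lambda/T+G^2/2\le\epsilon/2+G^2/2$, a contradiction. The cost is $TB'+\lfloor T/K\rfloor(B_{\max}-B')\le TB$. ∎

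## 6 Conclusion

The convergence theorem for IER follows from the SGD inequality with one added term. Leaving that term as a product removes the perturbed descent lemma, the stepsize restrictions, and the tuning lemma from the analysis. It also preserves the leading constant of uncompressed SGD, with or without momentum.

## A Proof of Theorem 4.1

All vectors below are square integrable, by induction on $t$, so $G<\infty$. The bias–variance decomposition, with Assumption 2.2 and independence of the samples, gives

$$\|v_t\|_{\rm rms}^2\le G^2+\frac{\sigma^2}{M},\qquad \frac1M\sum_i\|v_{t,i}\|_{\rm rms}^2\le G^2+\xi^2+\sigma^2\le(G+s)^2.\tag{4}$$

**The buffer.** The errors $\varepsilon_{\tau,i}$ are pairwise orthogonal in $L^2$, because each has mean zero given all other randomness up to and including round $\tau$. The vector $ME_{t-1}$ is the sum of the errors made before round $t$ and after the last reset. Each error belongs to at most $K-1$ of these sums. By Pythagoras, Definition 2.3 and (4),

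$$\|E_{t-1}\|_{\rm rms}^2\le\frac{K-1}{M^2}\sum_i\|\varepsilon_{t,i}\|_{\rm rms}^2\le\frac{\omega(K-1)}{M^2}\sum_i\|v_{t,i}\|_{\rm rms}^2\le\rho^2(G+s)^2.\tag{5}$$

**Descent.** Both cases of Algorithm 1 satisfy $h_t+E_t=v_t+E_{t-1}$. Hence $y_t=x_t-\eta E_{t-1}$ obeys $y_1=x_1$ and $y_{t+1}=y_t-\eta v_t$. Given the rounds before $t$, the points $x_t$ and $y_t$ are fixed and $v_t$ has mean $\nabla f(x_t)$. The quadratic upper bound for $f$, followed by $\|\nabla f(y_t)-\nabla f(x_t)\|\le L\eta\|E_{t-1}\|$, gives

$$\begin{aligned}\mathbb E\big[f(y_{t+1})-f(y_t)\big]&\le-\eta\,\mathbb E\langle\nabla f(y_t),\nabla f(x_t)\rangle+\tfrac{L\eta^2}{2}\mathbb E\|v_t\|^2\\&\le-\eta\,\mathbb E\|\nabla f(x_t)\|^2+\tfrac{L\eta^2}{2}\mathbb E\|v_t\|^2+L\eta^2\,\mathbb E\big[\|\nabla f(x_t)\|\,\|E_{t-1}\|\big].\end{aligned}$$

Sum over $t\le T$. The left side telescopes to at least $-\Delta_1$. Dividing by $\eta T$ and applying Cauchy–Schwarz to the last sum, we get

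$$G^2\le\frac{\Delta_1}{\eta T}+\frac{L\eta}{2}\|v_t\|_{\rm rms}^2+L\eta\,G\,\|E_{t-1}\|_{\rm rms}.\tag{6}$$

Inserting (4) and (5) proves (3).

**Substitution.** With $\eta=2\Delta_1/(RT)$, inequality (3) reads

$$2G^2\le R+\frac{aG^2+b^{3/2}G+c^2}{R}.\tag{7}$$

Suppose $G^2>R$. Then $b\le G^2$ and $c\le G^2$, so the numerator is at most $(a+b+c)G^2=RG^2$. Thus $2G^2\le R+G^2$, a contradiction. ∎

## B Proof of Corollary 4.2

Now $h_t+E_t=m_t+E_{t-1}$ and $m_t+\mu(m_t-m_{t-1})=v_t$. Therefore $y_t=x_t-\eta(E_{t-1}+\mu m_{t-1})$ again obeys $y_1=x_1$ and $y_{t+1}=y_t-\eta v_t$. So (6) holds with $E_{t-1}+\mu m_{t-1}$ in place of $E_{t-1}$.

Since $m_{0,i}=0$, we have $\|m_{t-1,i}\|_{\rm rms}\le\|m_{t,i}\|_{\rm rms}$. The triangle inequality applied to the momentum recursion then gives $\|m_{t,i}\|_{\rm rms}\le\|v_{t,i}\|_{\rm rms}$. Both inequalities also hold for the worker averages. Hence (5) remains valid, and

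$$\|E_{t-1}+\mu m_{t-1}\|_{\rm rms}\le\rho(G+s)+\mu\big(G+\sigma/\sqrt M\big).$$

This yields (7) with the new values of $a$ and $b$, and $G^2\le R$ follows as before. ∎

## C The Independence Convention

The original theorem cannot hold if workers may share their compression randomness. Take $f_i(x)=x^2/2$, exact gradients, and $x_1=1$. Let $\mathcal C(x)$ equal $(1+\omega)x$ with probability $1/(1+\omega)$ and $0$ otherwise, with one coin per round shared by all workers.

Choose $\omega=2T$, $K=T+1$ and $M=2T^2$. Then $\rho=1$ and $\sigma=\xi=0$, so the bound would be $\mathcal O(1/T)$. However, all messages are zero with probability at least $1-T/(2T+1)>1/2$. Hence $G^2\ge1/2$ for every stepsize.
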